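\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{Finitely Many Orthogonality Conditions Identify the Optimal $q$-Function of a Continuous-Time Jump Markov Decision Process}
\author{Claude}
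\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $q$-learning for entropy-regularized Continuous-Time Jump Markov Decision Processes (CTJMDPs). \citet{meng2026} characterize the optimal value function and $q$-function by a martingale property. This property amounts to infinitely many orthogonality conditions, whereas an algorithm imposes only finitely many. We show that finitely many suffice. Under the same model assumptions, $d+1$ random test functions almost surely identify the optimum in any Lipschitz family with $d$ parameters, and $d$ fixed test functions do not. If jump rates are at most $\Lambda$ and the data cover the actions with constant $\kappa$, then $d$ explicit test functions with time weight $e^{\beta t}$ suffice for a $d$-dimensional linear family whenever $\beta\ge(\kappa-1)\Lambda$. This threshold is exact. The underlying inequality is quantitative and requires no coverage of states. It yields a model-free algorithm that converges globally with function approximation, without Bellman completeness. When the family contains the optimum, the mean squared error over $N$ episodes is $O(d\log N/N)$, with a constant that does not depend on the number of states and whose exponential dependence on the horizon is optimal. Run on-policy, the algorithm has logarithmic regret in the regularized objective.
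\end{abstract}

\section{Introduction}

Continuous-time reinforcement learning (RL) aims to control a system from its observed trajectories without first replacing it by a discrete-time model. In the $q$-learning approach of \citet{jia2023}, a candidate value function and a candidate $q$-function are combined with the observed rewards into one process. The candidates are optimal precisely when this process is a martingale.

\citet{meng2026} recently carried this approach over to Continuous-Time Jump Markov Decision Processes (CTJMDPs) on countable state spaces, which model problems such as queueing control and network dynamic pricing \citep{gallego1997}. Their main result, Theorem~2, states that a normalized pair $(J,q)$ is optimal if the associated process $M$ is a martingale under one exploring policy, on one decision grid, for every initial state.

The martingale property means that $\E\int_0^T\xi_t\dd M_t=0$ for \emph{every} bounded predictable $\xi$. The algorithm of \citet{meng2026} imposes one such equation per parameter. Their theorem does not apply to the solutions of this finite system, and these solutions can be wrong even in a one-state problem (Remark~\ref{rem:td}). The theorem also gives no error bound when the martingale property holds only approximately, and the convergence of $q$-learning for CTJMDPs is left open. In this paper, we replace the martingale property by finitely many equations and make the resulting characterization quantitative.

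\subsection{Contributions}
We work in the finite-horizon episodic setting. Our contributions are as follows.

\begin{itemize}
\item First, we weaken the martingale hypothesis under the same model assumptions as \citet{meng2026}. In any Lipschitz family with $d$ parameters, neural networks included, $d+1$ scalar equations with randomly drawn test functions imply optimality (Theorem~\ref{thm:generic}). The data may be on-policy or off-policy, and the number $d+1$ cannot be reduced. For a single candidate, one equation replaces the martingale property.

\item Second, we give explicit test functions and error bounds (Theorem~\ref{thm:explicit}). We encode $(J,q)$ by one unconstrained function $Q$. The associated Bellman operator is then Lipschitz with constant $\sqrt{\kappa\Lambda/(\Lambda+\beta)}$ in the $L^2$ norm of the data weighted by $e^{\beta t}$. Here $\Lambda$ bounds the jump rates, and $\kappa$ measures how well the \emph{actions} are explored at the visited states. Consequently, for $\beta\ge(\kappa-1)\Lambda$ the $d$ weighted gradient tests identify the optimum in a linear family. For every smaller $\beta\geq0$ they can fail (Proposition~\ref{prop:sharp}).

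\item Third, we obtain a globally convergent $q$-learning algorithm for linear classes and for arbitrary finite classes (Theorem~\ref{thm:learning}). Up to polynomial and logarithmic factors, its mean squared error is $e^{(\kappa-1)\Lambda T}/N$ times the complexity of the class, plus an approximation term. No estimator using the same data has a smaller exponent (Proposition~\ref{prop:sharp}). On-policy, the regret is logarithmic for a linear class and bounded for a finite class (Corollary~\ref{cor:regret}). The algorithm differs from that of \citet{meng2026} in its parametrization, weighting and step sizes.
\end{itemize}

\subsection{Related Work}
Three lines of research are relevant. We describe what we take from each and how our results differ.

\paragraph{Martingale characterizations in continuous-time RL.}
The characterization of \citet{jia2023} has been extended to jump-diffusions \citep{gao2024}, to CTJMDPs \citep{meng2026}, and to diffusions with nonsmooth value functions \citep{asero2026}. Each of these results assumes the full martingale property. \citet{tang2024} bound the regret of $q$-learning for diffusions under stability assumptions on the stochastic approximation dynamics. For jump processes, we prove such stability.

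\paragraph{Value learning without Bellman completeness.}
Contraction in a weighted $L^2$ norm underlies the analysis of temporal difference learning by \citet{tsitsiklis1997}, whose projection argument we reuse. \citet{melo2008} treat discounted $Q$-learning under a condition that ties the behavior policy to the discount factor. \citet{laan2026} obtain local contraction for soft fitted $Q$-iteration by reweighting with occupancy ratios. Our weight is a known function of time.

The work closest to Theorems~\ref{thm:explicit} and~\ref{thm:learning} is \citet{mou2026}, who derives monotonicity and oracle inequalities for discounted diffusions from uniform ellipticity, with a known behavior policy and a discretization error. We need no nondegeneracy of the dynamics and no knowledge of the behavior policy beyond $\kappa$. The idea of merging the value function and the $q$-function into a single unknown appears, for discounted diffusions, in \citet{zhu2026}. Our version comes from uniformization. Exponential time weights are a standard device in a priori estimates for backward stochastic differential equations; see \citet{confortola2014} for the pure-jump case.

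\paragraph{Conditional moment restrictions.}
Finitely many unconditional moments may lose the identification provided by a conditional moment restriction \citep{dominguez2004}, while a generic test function detects any fixed violation \citep{bierens1990}. The proof of Theorem~\ref{thm:generic}(ii) combines the latter idea with a dimension count of the kind used by \citet{sauer1991}. \citet{zanette2022} study test functions for Bellman residuals in discrete time.

\medskip
\noindent\textbf{Notations.}
Given $w:\calX\to[1,\infty)$, a function is $w$-bounded if its absolute value is at most a constant times $w(x)$. The class $C_w^{1,0}$ consists of the $w$-bounded functions of $(t,x)$ that are absolutely continuous in $t$ with essentially $w$-bounded derivative. We always fix a $w$-bounded Borel version of the derivative. Inside a time integral along a trajectory, functions are evaluated at $(t,X_{t-},a_t)$.

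\section{Finite-Horizon CTJMDPs}

Let $\calX$ be countable, let $\calA$ be a Borel subset of a Euclidean space, and put $\mathbb M\triangleq[0,T]\times\calX\times\calA$. Under action $a$, the state jumps from $x$ to $y\ne x$ at rate $\lambda(y\mid t,x,a)$. The total rate is $\lambda(t,x,a)=-\lambda(x\mid t,x,a)$. The agent earns a running reward $r(t,x,a)$, a jump reward $\rho(t,x,a,y)$ and a terminal reward $h(x)$. All these functions are Borel. The following condition, which is Assumption~1 of \citet{meng2026} with the constants merged, is in force throughout.

\begin{assumption}\label{asp:model}
There are constants $\Lambda,c>0$ and a function $w:\calX\to[1,\infty)$ such that, on $\mathbb M$,
\[
\lambda(t,x,a)\le\Lambda,\qquad \sum_y w(y)\lambda(y\mid t,x,a)\le cw(x),\qquad |r|+|h|+\sum_{y\ne x}|\rho|\,\lambda(y\mid t,x,a)\le cw(x).
\]
\end{assumption}

Set $R\triangleq r+\sum_{y\ne x}\rho\,\lambda(y\mid t,x,a)$. Define the stochastic kernel $P$ and its action on a function $u(t,x)$ by
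\[
P(y\mid t,x,a)\triangleq\one_{\{y=x\}}+\Lambda^{-1}\lambda(y\mid t,x,a),\qquad Pu(t,x,a)\triangleq\sum_yP(y\mid t,x,a)u(t,y).
\]
Then $Pw\le(1+c/\Lambda)w$, and the Hamiltonian is $Hu\triangleq R+\Lambda(Pu-u)$.

\section{Reinforcement Learning Formulation}

Fix a temperature $\gamma>0$ and a reference probability measure $\mu$ on $\calA$. A policy is a density $\pi(a\mid t,x)$ with respect to $\mu$. Its exploratory process $\tilde X$ has rates $\lambda^\pi(y\mid t,x)\triangleq\int\lambda(y\mid t,x,a)\pi\dd\mu$, and its regularized value is
\[
J^\pi(t,x)\triangleq\E\Big[\int_t^T\!\!\int_\calA(R-\gamma\log\pi)\,\pi\dd\mu\,(s,\tilde X_s)\dd s+h(\tilde X_T)\,\Big|\,\tilde X_t=x\Big].
\]
Let $J^*$ be the supremum of $J^\pi$ over positive densities with $w$-bounded entropy. By Proposition~1 of \citet{meng2026}, $J^*$ is the unique solution in $C_w^{1,0}$ of
\[
\partial_tJ^*+\gamma\log\int_\calA e^{HJ^*/\gamma}\dd\mu=0,\qquad J^*(T,\cdot)=h.
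\]
The optimal $q$-function is $q^*\triangleq\partial_tJ^*+HJ^*$, and the optimal policy is $\pi^*=e^{q^*/\gamma}$. Taking $\mu(\calA)=1$ loses no generality. Indeed, $q^*$ is bounded in $a$, so $\pi^*$ can be a density only if $\mu$ is finite, and rescaling $\mu$ shifts all values by a multiple of $T-t$.

The data are generated by a \emph{behavior}. This is a predictable $\calA$-valued process $a_t$, together with a pure-jump process $X$ that has intensities $\lambda(y\mid t,X_{t-},a_t)$ and an initial law $\nu$ with $\sum_x\nu(x)w(x)<\infty$. We write
\[
p_t(x)\triangleq\Prob(X_t=x),\qquad \calX_t\triangleq\{x:p_t(x)>0\},\qquad m(\mathrm dt,x,\mathrm da)\triangleq p_t(x)\,b(\mathrm da\mid t,x)\dd t,
\]
where $b(\cdot\mid t,x)$ is the conditional law of $a_t$ given $X_{t-}=x$. The agent need not know $p_t$ or $b$.

\begin{definition}\label{def:cover}
A behavior is \emph{covering} if $\mu\ll b(\cdot\mid t,x)$ for a.e.\ $t$ and all $x\in\calX_t$. A policy $\pi$ is \emph{$\kappa$-covered} if, for a.e.\ $t$, all $x\in\calX_t$ and all Borel functions $f$ on $\calA$,
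\[
\Big(\int_\calA|f(a)|\,\pi(a\mid t,x)\mu(\mathrm da)\Big)^2\le\kappa\int_\calA f(a)^2\,b(\mathrm da\mid t,x).
\]
\end{definition}

Necessarily $\kappa\ge1$. If $\pi^*$ is $\kappa$-covered, then the behavior is covering.

Two behaviors are of particular interest. Fix a positive density $\pi^b$ and a grid $0=t_0<\dots<t_K=T$ of mesh $\delta$. Under \emph{grid sampling}, the scheme of \citet{meng2026}, an action is drawn from $\pi^b$ at each grid point and held until the next one. Under \emph{jump-adapted sampling}, a new action is also drawn immediately after each jump. This adds at most $\Lambda T$ draws per episode on average.

\begin{proposition}\label{prop:cover}
\begin{itemize}
\item[(i)] If $\nu$ has full support, then grid sampling is covering and $\calX_t=\calX$ for all $t$. Jump-adapted sampling is covering for every $\nu$.
\item[(ii)] Suppose $\pi(a\mid t,x)\le\kappa_0\pi^b(a\mid s,x)$ whenever $0\le t-s\le\delta$. Then $\pi$ is $\kappa$-covered with $\kappa=\kappa_0e^{\Lambda\delta}$ under jump-adapted sampling. Under grid sampling, with $\calX$ finite and $\nu$ of full support, one can take $\kappa=\kappa_0e^{\Lambda T}/\min_x\nu(x)$.
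\end{itemize}
\end{proposition}

For example, if $\calA$ is finite and actions are drawn uniformly, jump-adapted sampling covers \emph{every} policy with $\kappa=|\calA|e^{\Lambda\delta}$.

\section{$q$-Learning Theory and Algorithm}

\subsection{Candidates and Their $Q$-Functions}

A \emph{candidate} is a pair $(J,q)$, with $J\in C_w^{1,0}$ and $q:\mathbb M\to\mathbb R$ Borel and $m$-integrable, such that $J(T,\cdot)=h$ and $\int e^{q/\gamma}\dd\mu=1$. Its policy is $e^{q/\gamma}$. The associated observable process and its drift are
\[
M_t\triangleq J(t,X_t)+\sum_{s\le t:\,X_s\ne X_{s-}}\rho(s,X_{s-},a_s,X_s)+\int_0^t(r-q)\dd s,\qquad D\triangleq\partial_tJ+HJ-q.
\]
We call the candidate \emph{optimal on the data} if $J(t,x)=J^*(t,x)$ for all $t$ and all $x\in\calX_t$, and $q=q^*$ $m$-a.e. For grid sampling with $\nu$ of full support, this says that $J=J^*$ everywhere and $q(\cdot,x,\cdot)=q^*(\cdot,x,\cdot)$ a.e.\ for every $x$. That is the conclusion of Theorem~2(ii) of \citet{meng2026}.

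The terminal and normalization constraints can be eliminated. Define
\[
V\triangleq J-\Lambda^{-1}\partial_tJ,\qquad Q\triangleq V+\Lambda^{-1}q.
\]
The candidate is recovered from $Q$, without knowledge of the transition rates, through
\begin{equation}\label{eq:recover}
V=\frac\gamma\Lambda\log\int_\calA e^{\Lambda Q/\gamma}\dd\mu,\quad q=\Lambda(Q-V),\quad J(t,x)=e^{-\Lambda(T-t)}h(x)+\int_t^T\Lambda e^{-\Lambda(s-t)}V(s,x)\dd s.
\end{equation}
Conversely, \eqref{eq:recover} turns every $w$-bounded Borel function $Q$ into a candidate. We therefore identify a candidate with its $Q$-function and write $J_Q$, $\pi_Q$ and $M^Q$. In these coordinates,
\begin{equation}\label{eq:bellman}
D=\Lambda(\calT Q-Q),\qquad\text{where}\quad\calT Q\triangleq\Lambda^{-1}R+PJ_Q.
\end{equation}
The $Q$-function $Q^*$ of $(J^*,q^*)$ is $w$-bounded and satisfies $\calT Q^*=Q^*$.

\subsection{Orthogonality Characterizations and Main Theoretical Results}

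Consider candidates $(J^\theta,q^\theta)$ indexed by $\theta\in\Theta\subset\mathbb R^d$. Each is observed under a covering behavior, with expectation $\E^\theta$ and occupation measure $m^\theta$. We call the family \emph{Lipschitz} if $\theta\mapsto D^\theta m^\theta$ is locally Lipschitz in total variation.

A single candidate is a Lipschitz family with $d=0$. For a common behavior, it suffices that $\theta\mapsto Q^\theta$ be locally Lipschitz in the $w$-weighted supremum norm, because $\calT$ is Lipschitz in that norm. This holds for ReLU networks with bounded inputs. When $w\equiv1$, the same condition suffices for on-policy sampling, $\pi^b=\pi_{Q^\theta}$. Indeed, at most $K+\Lambda T$ actions are drawn on average, so coupling the draws shows that $\theta\mapsto m^\theta$ is locally Lipschitz.

Let $(E_j)_{j\ge1}$ be a countable $\pi$-system that contains $\mathbb M$ and generates its Borel sets. With independent $U_{ij}$, uniform on $[-1,1]$, define
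\begin{equation}\label{eq:random}
\xi_i\triangleq\sum_{j\ge1}2^{-j}U_{ij}\one_{E_j},\qquad i=0,\dots,d.
\end{equation}
These test functions are drawn once and do not depend on the model. We can now state our first main result.

\begin{theorem}\label{thm:generic}
Suppose Assumption~\ref{asp:model} holds.
\begin{itemize}
\item[(i)] For a candidate and a covering behavior, the following are equivalent: $M$ is a martingale; $D=0$ $m$-a.e.; the candidate is optimal on the data.
\item[(ii)] Fix a Lipschitz family with $d$ parameters. For almost every draw of \eqref{eq:random}, the following holds simultaneously for all $\theta\in\Theta$: the candidate $(J^\theta,q^\theta)$ is optimal on the data if and only if
\[
\E^\theta\int_0^T\xi_i(t,X_{t-},a_t)\dd M_t^\theta=0,\qquad i=0,\dots,d.
\]
\item[(iii)] For every covering behavior and every $d\ge1$, there is a Lipschitz family with $d$ parameters that contains $(J^*,q^*)$ and has the following property. For any $d$ bounded Borel test functions, the corresponding equations have a solution in the family that is not optimal on the data.
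\end{itemize}
\end{theorem}

For grid sampling with $\nu$ of full support, part~(i) is the characterization of \citet{meng2026}. Part~(ii) reaches the same conclusion from $d+1$ scalar equations.

\begin{remark}\label{rem:td}
The equations solved by the algorithm of \citet{meng2026} use the tests $\nabla_\theta J^\theta$ and $\nabla_\psi q^\psi$. They do not identify the optimum in general. Take one state and zero rewards, so that $J^*=q^*=0$. Let $J^\theta(t)=\theta t(T-t)$, and let $q^\psi$ be a smooth normalized family on a finite action set with $q^0=0$. At $\psi=0$ we have $\mathrm dM_t=\theta(T-2t)\dd t$. The first equation holds because $\int_0^Tt(T-t)(T-2t)\dd t=0$. If $q^\psi$ does not depend on $t$, the second holds because the score has mean zero. Hence $(\theta,0)$ is a solution for every $\theta$.
\end{remark}

Theorem~\ref{thm:generic} provides neither error bounds nor a method for solving the equations. For these we need second moments.

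\begin{assumption}\label{asp:square}
$\sum_yw(y)^2\lambda(y\mid t,x,a)\le cw(x)^2$ on $\mathbb M$, and $\sum_x\nu(x)w(x)^2<\infty$.
\end{assumption}

This is automatic for bounded rewards, where one can take $w\equiv1$. For $\beta\ge0$, define
\[
\langle f,g\rangle\triangleq\E\int_0^Te^{\beta t}fg\dd t,\qquad\|f\|^2\triangleq\langle f,f\rangle,\qquad G_Q(\xi)\triangleq\int_0^Te^{\beta t}\xi\dd M_t^Q.
\]
For a function $u(t,x)$, let $|u|_\nu^2\triangleq\sum_x\nu(x)u(0,x)^2$. Our second main result is the following.

\begin{theorem}\label{thm:explicit}
Suppose Assumptions~\ref{asp:model} and~\ref{asp:square} hold and $\pi^*$ is $\kappa$-covered. Let
\[
\beta\ge(\kappa-1)\Lambda,\qquad\alpha\triangleq\sqrt{\kappa\Lambda/(\Lambda+\beta)}\le1.
\]
\begin{itemize}
\item[(i)] If $Q,Q'\in L^2(m)$ are candidates with $\kappa$-covered policies, then
\begin{align}
|J_Q-J_{Q'}|_\nu^2+\Lambda\|\calT Q-\calT Q'\|^2&\le\Lambda\alpha^2\|Q-Q'\|^2,\label{eq:contraction}\\
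|J_Q-J^*|_\nu^2+\Lambda(1-\alpha^2)\|Q-Q^*\|^2+\Lambda^{-1}\|D\|^2&\le2\,\E\,G_Q(Q^*-Q).\label{eq:coercive}
\end{align}
In particular, $Q$ is optimal on the data if and only if $\E\,G_Q(Q^*-Q)\le0$.

\item[(ii)] Let $\calL$ be the span of $w$-bounded functions $\phi_1,\dots,\phi_d$, and consider the equations
\begin{equation}\label{eq:galerkin}
\E\,G_Q(\phi_i)=0,\qquad i=1,\dots,d.
\end{equation}
If $Q^*\in\calL$, then every solution $Q\in\calL$ with a $\kappa$-covered policy is optimal on the data. If $\alpha<1$ and all policies of $\calL$ are $\kappa$-covered, then, whether or not $Q^*\in\calL$, there is exactly one solution $Q\in\calL$ up to $m$-null sets, and
\[
\|Q-Q^*\|\le(1-\alpha^2)^{-1/2}\min_{f\in\calL}\|f-Q^*\|.
\]

\item[(iii)] If $\alpha<1$, $Q$ is $w$-bounded and $\pi_Q$ is $\kappa$-covered, then
\begin{equation}\label{eq:loss}
|J^*-J^{\pi_Q}|_\nu^2\le\frac{2\Lambda\alpha^2}{1-\alpha^2}\|Q-Q^*\|^2.
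\end{equation}
\end{itemize}
\end{theorem}

Inequality \eqref{eq:coercive} shows that one moment controls the value error and the whole drift of $M^Q$. The test function $Q^*-Q$ is unknown, but it lies in $\calQ-Q$ for any class $\calQ$ that contains $Q^*$. Thus, with no convexity assumption on $\calQ$, the left side of \eqref{eq:coercive} is at most $2\sup_{f\in\calQ}\E\,G_Q(f-Q)$. The number of states does not enter, and $\nu$ may be a point mass.

The next result shows that the threshold for $\beta$ is exact, and that the resulting factor $e^{(\kappa-1)\Lambda T}$ is intrinsic to the problem.

\begin{proposition}\label{prop:sharp}
Let $\kappa>1$ and $\Lambda>0$. The examples below have finitely many states, two actions, one initial state $x_0$, and jump-adapted sampling on an arbitrary grid.
\begin{itemize}
\item[(i)] Let $0\le\beta<(\kappa-1)\Lambda$. For all large $T$, there are a CTJMDP with $Q^*=0$, a behavior and a bounded function $\phi$ such that $\pi^*$ and $\pi_\phi$ are $\kappa$-covered and $\E\,G_\phi(\phi)=0$, but $\phi$ is not optimal on the data.
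\item[(ii)] Let $\kappa\Lambda T\ge1$. For all large $N$, there are a behavior policy and two CTJMDPs with $r=\rho=0$, $|h|\le1$ and $|Q^*|\le1$, with the following properties. Every convex combination of the two optimal $Q$-functions has a $\kappa$-covered policy. Moreover, every estimator $\widehat J$ based on $N$ episodes satisfies, in one of the two models,
\[
\E\big(\widehat J-J^*(0,x_0)\big)^2\ge\frac{e^{(\kappa-1)\Lambda T}}{1000\,N\sqrt{\kappa\Lambda T}}.
\]
\end{itemize}
\end{proposition}

\subsection{A Convergent $q$-Learning Algorithm}

Suppose that $|r|\le\Lambda B$, $|\rho|\le B$ and $|h|\le B$, and take $w\equiv1$. We consider two kinds of classes $\calQ$, each with a complexity $\mathfrak d_N$:
\begin{itemize}
\item a \emph{linear class} $\{\theta^\top\phi:|\theta|\le1\}$, where $\phi:\mathbb M\to\mathbb R^d$ has Euclidean norm at most $B$, with $\mathfrak d_N\triangleq d\log(1+N)$;
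\item a \emph{finite class} of Borel functions bounded by $B$, with $\mathfrak d_N\triangleq\log|\calQ|$.
\end{itemize}
Other classes can be treated through a finite cover in the supremum norm. Since $\partial_tJ-q=\Lambda(J-Q)$, the statistic $G_Q(\xi)$ is computed from one episode, with jump times $\tau$ and observed jump rewards $\rho_\tau$, as
\[
\int_0^Te^{\beta t}\xi\,[r+\Lambda(J_Q-Q)]\dd t+\sum_\tau e^{\beta\tau}\xi(\tau,X_{\tau-},a_\tau)\big[\rho_\tau+J_Q(\tau,X_\tau)-J_Q(\tau,X_{\tau-})\big].
\]
We assume that these integrals and those in \eqref{eq:recover} are evaluated exactly.

Algorithm~\ref{alg:main} passes this statistic to an online learning rule. For a linear class, the rule is the online Newton step of \citet{hazan2007}. For a finite class, it is a second-order multiplicative update in the spirit of \citet{cesa2007}, using the factor $1+z+z^2/2$ of \citet{catoni2012}.

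\begin{algorithm}[ht]
\caption{Time-Weighted Episodic $q$-Learning}\label{alg:main}
\begin{algorithmic}[1]
\Require Class $\calQ$, terminal reward $h$, and constants $T,\gamma,\Lambda,\kappa,B$
\State Set $\Gamma\gets1+\kappa\Lambda T$, $\ \beta\gets(\kappa-1)\Lambda+1/T$, $\ \eta\gets(1024B^2\Gamma^2e^{\beta T})^{-1}$
\State Set $\theta_1\gets0$ and $\Sigma_0\gets I$ (linear class), or $\omega_1(f)\gets1/|\calQ|$ for $f\in\calQ$ (finite class)
\For{$n=1,2,\dots$}
\State Set $Q_n\gets\theta_n^\top\phi$, or $Q_n\gets\sum_f\omega_n(f)f\big/\sum_f\omega_n(f)$
\State Observe one episode, and write $G_n$ for $G_{Q_n}$ evaluated on it
\If{the class is linear}
\State $g_n\gets\eta\,G_n(\phi)$, $\ \Sigma_n\gets\Sigma_{n-1}+g_ng_n^\top$
\State $\theta_{n+1}\gets$ the projection of $\theta_n+\Sigma_n^{-1}g_n$ onto $\{|\theta|\le1\}$ in the norm induced by $\Sigma_n$
\Else
\State $z_n(f)\gets\eta\,G_n(f-Q_n)-\frac{\eta\Lambda}{16\Gamma}\int_0^Te^{\beta t}(f-Q_n)^2\dd t$ for $f\in\calQ$
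\State $\omega_{n+1}(f)\gets\omega_n(f)\,\big(1+z_n(f)+z_n(f)^2/2\big)$ for $f\in\calQ$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:learning}
Write $\pi_n\triangleq\pi_{Q_n}$ and $\varepsilon\triangleq\min_{f\in\calQ}\sup_{\mathbb M}|f-Q^*|$. Suppose that, conditionally on the earlier episodes, episode $n$ follows a behavior with initial law $\nu$ under which $\pi_n$ and $\pi^*$ are $\kappa$-covered. Then, for an absolute constant $C$ and all $N\ge1$,
\[
\frac1N\sum_{n=1}^N\E\Big[|J_{Q_n}-J^*|_\nu^2+|J^*-J^{\pi_n}|_\nu^2\Big]\le C(1+\kappa\Lambda T)^4\,e^{(\kappa-1)\Lambda T}\Big(\frac{B^2\mathfrak d_N}{N}+\varepsilon^2\Big).
\]
\end{theorem}

The class need not be closed under $\calT$, the features may be degenerate, and the behavior may change from one episode to the next. For finite $\calA$, uniform jump-adapted sampling satisfies the hypothesis for every model and every temperature. By Proposition~\ref{prop:sharp}(ii), neither the exponent $(\kappa-1)\Lambda T$ nor the rate $1/N$ can be improved, even for classes with two elements.

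\begin{corollary}\label{cor:regret}
Suppose $Q^*\in\calQ$ and all members of $\calQ$ are $L_0$-Lipschitz in $t$. Let episode $n$ use jump-adapted sampling from $\pi_n$ on a grid of mesh at most $\delta\le T$. Run Algorithm~\ref{alg:main} with $\kappa=\exp\{(\Lambda+2\Lambda L_0/\gamma)\delta+4\Lambda B/\gamma\}$. Then
\[
\sum_{n=1}^N\E\sum_x\nu(x)\big[J^*(0,x)-J^{\pi_n}(0,x)\big]\le C'\,\mathfrak d_N,
\]
where $C'$ depends only on $B,L_0,\Lambda,T$ and $\gamma$.
\end{corollary}

Here regret is measured by the regularized values $J^{\pi_n}$, not by the rewards of the sampled trajectories.

\begin{remark}\label{rem:grid}
Grid sampling from a single initial state need not be covering, since a state may be entered only while one particular action is held. The resulting loss is small. The probability of a jump in $(t_k,t)$ is at most $\Lambda\delta$, so for bounded $f$ and $t\in(t_k,t_{k+1}]$,
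\[
\E\int_\calA f(t,X_{t-},a)^2\pi^b(a\mid t_k,X_{t-})\mu(\mathrm da)\le e^{\Lambda\delta}\,\E f(t,X_{t-},a_t)^2+\Lambda\delta\sup f^2.
\]
Suppose $\pi_n$ and $\pi^*$ satisfy the ratio bound in Proposition~\ref{prop:cover}(ii), and let $\kappa=\kappa_0e^{\Lambda\delta}$. The proof of Theorem~\ref{thm:learning} uses coverage only through \eqref{eq:v} and \eqref{eq:vell} below, applied to uniformly bounded functions. By the last display, both inequalities hold up to an additive $O(\sqrt\delta)$. Theorem~\ref{thm:learning} therefore holds for grid sampling from any $\nu$, with an additional term $O(\delta)$ that is uniform in $N$ and $\calX$.
\end{remark}

\section{Case Study: Network Dynamic Pricing}

In the model of \citet{gallego1997}, the state records the remaining capacity of each flight leg. At price vector $\boldsymbol p$, an available itinerary $j$ sells at rate $\lambda_j(\boldsymbol p)$ and earns the jump reward $p_j$. Restrict prices to a compact box or a finite menu, and let $\mu$ be uniform. Assumptions~\ref{asp:model} and~\ref{asp:square} then hold with $w\equiv1$ and any $\Lambda\ge\sup_{\boldsymbol p}\sum_j\lambda_j(\boldsymbol p)$.

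Every selling season begins at full capacity, so data from all initial states are not available. Jump-adapted sampling means that prices are redrawn after each sale. Under this scheme, Theorem~\ref{thm:generic} applies to a neural network for $Q$ with $d$ weights: any weights that solve $d+1$ random equations give the optimal value and pricing policy at all reachable states. For a finite menu explored uniformly, Theorem~\ref{thm:learning} applies with $\kappa=|\calA|e^{\Lambda\delta}$, and its constant does not involve the number of capacity vectors.

The factor $e^{(\kappa-1)\Lambda T}$ is, however, very large at the demand levels used by \citet{meng2026}. Our worst-case bounds establish convergence, but they do not explain the speed observed in their experiments.

\section{Conclusion and Future Work}

We have shown that the martingale property in $q$-learning for CTJMDPs can be replaced by finitely many orthogonality conditions. With a suitable parametrization and time weight, these conditions are stable and can be solved by a globally convergent algorithm.

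Several questions remain. Our lower bound concerns a fixed behavior policy, so active exploration or network structure may allow better constants. We also do not know whether gradient updates converge for neural network classes. Finally, it would be useful to adapt to $\kappa$ without knowing it in advance.

\appendix
\section{Proofs of Statements}

We begin with a lemma that extends Theorem~1 and Lemma~2 of \citet{meng2026} to arbitrary behaviors. The results of the main text are then proved in the order in which they were stated.

\begin{lemma}\label{lem:dynkin}
For every behavior, $\sup_t\E w(X_t)<\infty$, and for $\varphi\in C_w^{1,0}$,
\begin{equation}\label{eq:dynkin}
\E\varphi(t,X_t)-\E\varphi(0,X_0)=\E\int_0^t[\partial_s\varphi+\Lambda(P\varphi-\varphi)]\dd s.
\end{equation}
Under Assumption~\ref{asp:square}, the same holds with $w^2$ in place of $w$. For a candidate, $\mathrm dM_t=D\dd t+\mathrm d\widetilde M_t$, where the martingale $\widetilde M$ is the compensated sum of the jumps $\rho+J(t,X_t)-J(t,X_{t-})$. If $\int|\xi|(w+|q|)\dd m<\infty$, then
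\begin{equation}\label{eq:moment}
\E\int_0^T\xi\dd M_t=\int\xi D\dd m.
\end{equation}
\end{lemma}

\begin{proof}
The rates are bounded, so $X$ has finitely many jumps. Hence $\varphi(t,X_t)-\varphi(0,X_0)$ equals $\int_0^t\partial_s\varphi\dd s$ plus the sum of the jumps of $\varphi(s,X_s)$. A compensated jump sum with a predictable integrand is a martingale if the compensator of its absolute value is integrable \citep[Chapter~VIII]{bremaud1981}.

Apply this to $w$, stopped when $X$ first leaves a finite set. The drift inequality and Gronwall's lemma bound the stopped expectation by $e^{ct}\E w(X_0)$. Letting the set increase to $\calX$ and using Fatou's lemma gives the same bound for $\E w(X_t)$. The argument for $w^2$ is identical.

For the remaining jump sums, the compensators of the absolute values have densities bounded by constant multiples of $w$, $w^2$ or $|\xi|w$. They are therefore integrable, and the remaining claims follow.
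\end{proof}

\subsection{Proof of Proposition~\ref{prop:cover}}

Let $t\in(t_k,t_{k+1}]$, let $S\subset\calA$ be Borel, and write $\pi(S\mid t,x)=\int_S\pi\dd\mu$. By the Cauchy--Schwarz inequality, $\pi$ is $\kappa$-covered whenever $\pi(S\mid t,x)\le\kappa\,b(S\mid t,x)$ for all $S$.

Under grid sampling, the event that $X$ starts at $x$ and does not jump before $t$ gives
\[
p_t(x)\,b(S\mid t,x)\ge\nu(x)e^{-\Lambda T}\pi^b(S\mid t_k,x).
\]
Since $p_t(x)\le1$, both claims about grid sampling follow.

Under jump-adapted sampling, let $n(\mathrm ds,x)$ be the expected number of draws made in state $x$ during $\mathrm ds$. The last draw before $t$ is the unique draw in $[t_k,t)$ that is followed by no jump before $t$. Therefore
\begin{equation}\label{eq:lastdraw}
p_t(x)\,b(S\mid t,x)=\int_{[t_k,t)}n(\mathrm ds,x)\int_Se^{-\int_s^t\lambda(s',x,a)\dd s'}\pi^b(a\mid s,x)\mu(\mathrm da).
\end{equation}
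Let $\bar n=n([t_k,t),x)$. Taking $S=\calA$ gives $p_t(x)\le\bar n$. The integrand is positive, so the behavior is covering. Under the hypothesis of (ii), the right side of \eqref{eq:lastdraw} is at least $\bar n\,e^{-\Lambda\delta}\kappa_0^{-1}\pi(S\mid t,x)$, which proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:generic}}

\textbf{(i)} A continuous martingale of finite variation is constant. Hence, by Lemma~\ref{lem:dynkin}, $M$ is a martingale if and only if $D=0$ $m$-a.e.

Applying \eqref{eq:dynkin} to $e^{\Lambda t}\one_{\{x=y\}}$ gives
\[
e^{\Lambda t}p_t(y)=\nu(y)+\Lambda\int_0^te^{\Lambda s}\,\E P(y\mid s,X_{s-},a_s)\dd s.
\]
Thus $\calX_t$ increases with $t$, and $\E P(y\mid s,X_{s-},a_s)=0$ for a.e.\ $s$ in the interval $\{s:p_s(y)=0\}$. Since $\calX$ is countable,
\begin{equation}\label{eq:closed}
P(\calX_t\mid t,x,a)=1\qquad m\text{-a.e.}
\end{equation}

Suppose $D=0$ $m$-a.e. Put $u=J-J^*$ and $f(t)=\sup_{x\in\calX_t}|u(t,x)|/w(x)$, which is bounded and measurable. By \eqref{eq:bellman}, $Q-Q^*=Pu$ $m$-a.e. By \eqref{eq:closed} and the covering property, for a.e.\ $t$ and all $x\in\calX_t$,
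\[
|Q-Q^*|(t,x,\cdot)\le(1+c/\Lambda)w(x)f(t)\qquad\mu\text{-a.e.}
\]
By \eqref{eq:recover}, the same bound holds for $|V-V^*|(t,x)$. Since $\calX_t$ increases, the formula for $J$ in \eqref{eq:recover} yields $f(t)\le(\Lambda+c)\int_t^Tf(s)\dd s$. Gronwall's lemma gives $f\equiv0$. It follows that $Q=Q^*$, $V=V^*$ and $q=q^*$ $m$-a.e.

Conversely, suppose the candidate is optimal on the data. Then $\partial_tu=0$ $m$-a.e., because $\calX_t$ increases, and $Pu=0$ $m$-a.e., by \eqref{eq:closed}. Hence $D=\partial_tu+\Lambda(Pu-u)-(q-q^*)=0$ $m$-a.e.

\medskip\noindent
\textbf{(ii)} Let $\sigma_\theta$ be the finite signed measure $D^\theta m^\theta$. By \eqref{eq:moment}, the equations read $\int\xi_i\dd\sigma_\theta=0$. By (i), it suffices to show that almost surely they have no solution with $\sigma_\theta\ne0$.

If $\sigma_\theta\ne0$, then $\sigma_\theta(E_j)\ne0$ for some $j$. The set $\{\theta:\sigma_\theta\ne0\}$ is therefore a countable union of bounded sets $\Theta'$, each with constants $j,k,L$ such that $\theta\mapsto\sigma_\theta$ is $L$-Lipschitz on $\Theta'$ and $|\sigma_\theta(E_j)|\ge1/k$ on $\Theta'$. Fix one such set. For $\theta\in\Theta'$, conditioning on all variables other than $U_{ij}$ gives
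\[
\Prob\Big(\Big|\int\xi_i\dd\sigma_\theta\Big|\le s\Big)\le2^jks,\qquad s>0.
\]
Cover $\Theta'$ by $O(s^{-d})$ balls of radius $s$ with centers in $\Theta'$. Recall that $|\xi_i|\le1$. If $\Theta'$ contains a solution, then some center $\theta'$ satisfies $|\int\xi_i\dd\sigma_{\theta'}|\le Ls$ for all $i=0,\dots,d$. The $\xi_i$ are independent, so this event has probability at most $O(s^{-d})(2^jkLs)^{d+1}=O(s)$. Letting $s\downarrow0$ and taking the countable union proves the claim.

\medskip\noindent
\textbf{(iii)} For $y=(y_0,\dots,y_d)$ in a closed hemisphere of the unit sphere of $\mathbb R^{d+1}$, let $f_y(t)=\sum_iy_it^i$. The candidate $(J^*-\int_t^Tf_y(s)\dd s,\,q^*)$ has drift $D=f_y\ne0$, so it is not optimal on the data. The hemisphere is a Lipschitz image of the unit ball of $\mathbb R^d$. Adding one isolated parameter for $(J^*,q^*)$, we obtain a Lipschitz family with $d$ parameters. Any $d$ test functions impose $d$ homogeneous linear equations on $y\in\mathbb R^{d+1}$, and these have a solution in the hemisphere. \qed

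\subsection{Proof of Theorem~\ref{thm:explicit}}

The proof rests on the following energy inequality, which holds for every behavior.

\begin{lemma}\label{lem:energy}
Suppose Assumptions~\ref{asp:model} and~\ref{asp:square} hold and $\beta\ge0$. If $u\in C_w^{1,0}$, $u(T,\cdot)=0$ and $v=u-\Lambda^{-1}\partial_tu$, then
\[
|u|_\nu^2+\Lambda\|Pu\|^2\le\frac{\Lambda^2}{\Lambda+\beta}\|v\|^2.
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:dynkin} to $e^{\beta t}u^2\in C_{w^2}^{1,0}$ and substitute $\partial_tu=\Lambda(u-v)$. This gives
\[
-|u|_\nu^2=\E\int_0^Te^{\beta t}\big[(\Lambda+\beta)u^2-2\Lambda uv+\Lambda P(u^2)\big]\dd t.
\]
Now use $P(u^2)\ge(Pu)^2$ and $(\Lambda+\beta)u^2-2\Lambda uv\ge-\Lambda^2v^2/(\Lambda+\beta)$.
\end{proof}

\noindent\textbf{(i)} Let $(J,q)$ and $(J',q')$ be the two candidates, and put $\Delta=Q-Q'$, $v=V-V'$ and $u=J-J'$. For a.e.\ $t$ and all $x\in\calX_t$, the function $\Delta(t,x,\cdot)$ lies in $L^2(b)$. By coverage, it is integrable under both policies. Jensen's inequality, applied to $1=\int e^{(q'-q)/\gamma}\pi_Q\dd\mu$, gives $\int(q-q')\pi_Q\dd\mu\ge0$. Since $q-q'=\Lambda(\Delta-v)$, this inequality and its symmetric counterpart yield
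\begin{equation}\label{eq:sandwich}
\int\Delta\,\pi_{Q'}\dd\mu\le v\le\int\Delta\,\pi_Q\dd\mu.
\end{equation}
Coverage now gives $v^2\le\kappa\int\Delta^2\dd b$, and hence
\begin{equation}\label{eq:v}
\|v\|\le\sqrt\kappa\,\|\Delta\|.
\end{equation}
Since $\calT Q-\calT Q'=Pu$, Lemma~\ref{lem:energy} proves \eqref{eq:contraction}.

Next, take $Q'=Q^*$, so that $D=\Lambda(Pu-\Delta)$. By \eqref{eq:moment}, $\E\,G_Q(\xi)=\langle\xi,D\rangle$ for every $\xi\in L^2(m)$. Therefore
\[
2\,\E\,G_Q(Q^*-Q)=2\Lambda\langle\Delta,\Delta-Pu\rangle=\Lambda\big(\|\Delta\|^2-\|Pu\|^2+\|\Delta-Pu\|^2\big).
\]
Bounding $\Lambda\|Pu\|^2$ by \eqref{eq:contraction} gives \eqref{eq:coercive}. It follows that $\E\,G_Q(Q^*-Q)\le0$ if and only if $D=0$ $m$-a.e. The behavior is covering, so Theorem~\ref{thm:generic}(i) gives the last claim.

\medskip\noindent
\textbf{(ii)} If $Q,Q^*\in\calL$, then \eqref{eq:galerkin} implies $\E\,G_Q(Q^*-Q)=0$, and (i) applies.

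For the second claim, let $\Pi$ be the orthogonal projection onto $\calL$ for $\langle\cdot,\cdot\rangle$. By \eqref{eq:bellman}, the system \eqref{eq:galerkin} is equivalent to $Q=\Pi\calT Q$. By \eqref{eq:contraction}, the map $\Pi\calT$ is well defined on $\calL$ modulo $m$-null functions and is an $\alpha$-contraction. It therefore has a unique fixed point $Q$. Since $\calT Q^*=Q^*$,
\[
\|Q-Q^*\|^2=\|\Pi(\calT Q-\calT Q^*)\|^2+\|\Pi Q^*-Q^*\|^2\le\alpha^2\|Q-Q^*\|^2+\|\Pi Q^*-Q^*\|^2,
\]
which is the stated bound.

\medskip\noindent
\textbf{(iii)} Let $\pi=\pi_Q$, $\Delta=Q-Q^*$ and $\ell=J^*-J^\pi$. The operator $P$ is bounded on $w$-bounded functions. Hence Picard iteration gives a solution in $C_w^{1,0}$ of the linear equation
\[
\partial_t\varphi+\int(H\varphi-q)\pi\dd\mu=0,\qquad\varphi(T,\cdot)=h.
\]
By Dynkin's formula for $\tilde X$, this solution is $J^\pi$. We also have $\partial_tJ^*+\int(HJ^*-q^*)\pi\dd\mu=0$. Subtracting the two equations,
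\begin{equation}\label{eq:ell}
\ell-\Lambda^{-1}\partial_t\ell=\int(P\ell)\,\pi\dd\mu+k,\qquad k\triangleq\Lambda^{-1}\int(q-q^*)\pi\dd\mu.
\end{equation}
By \eqref{eq:sandwich} and coverage,
\[
0\le k\le\int\Delta^+\pi\dd\mu+\int\Delta^-\pi^*\dd\mu\le\Big(2\kappa\int\Delta^2\dd b\Big)^{1/2}.
\]
Writing $y=\|P\ell\|$, we obtain
\begin{equation}\label{eq:vell}
\|\ell-\Lambda^{-1}\partial_t\ell\|\le\sqrt\kappa\,\big(y+\sqrt2\,\|\Delta\|\big).
\end{equation}
Lemma~\ref{lem:energy} then gives $|\ell|_\nu^2\le\Lambda[\alpha^2(y+\sqrt2\|\Delta\|)^2-y^2]$. Maximizing over $y$ proves \eqref{eq:loss}. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

Both parts use a continuous-time version of the familiar combination lock. There are transient states $0,\dots,k-1$, with $x_0=0$, and absorbing states $\partial,+,-$. The actions are $0$ and $1$, and $r=\rho=0$. Each transient state is left at rate $\Lambda$ under either action. Action $0$ leads to $\partial$. Action $1$ leads from $i<k-1$ to $i+1$, and from $k-1$ to $\pm$ with probabilities $(1\pm\epsilon)/2$. The behavior policy draws action $1$ with probability $1/\kappa$, and $\mu(\{1\})=\bar\mu\in[1/\kappa,1)$.

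The total rate does not depend on the action, so \eqref{eq:lastdraw} gives $b(\{1\}\mid t,x)=1/\kappa$. Consequently,
\[
p_t(i)=e^{-\Lambda t}(\Lambda t/\kappa)^i/i!,\qquad i<k.
\]
By the Cauchy--Schwarz inequality, a policy that chooses action $1$ with probability $s$ is covered with constant $\kappa s^2+\frac{\kappa}{\kappa-1}(1-s)^2$. This convex function equals $1$ at $s=1/\kappa$ and $\kappa$ at $s=1$. Hence $\pi_Q$ is $\kappa$-covered whenever $Q(\cdot,\cdot,1)\ge Q(\cdot,\cdot,0)$.

\medskip\noindent
\textbf{(i)} Take $h=0$ and $\epsilon=0$, so that $Q^*=0$. Now $\alpha=\sqrt{\kappa\Lambda/(\Lambda+\beta)}>1$. Let $z=\kappa/\alpha$, so that $z^2\Lambda/\kappa=\Lambda+\beta$ and $z\Lambda/(\Lambda+\beta)=\alpha$. Define
\[
\psi_0(t,i,a)=\one_{\{i=0,\,a=1\}},\qquad\psi_1(t,i,a)=z^ie^{-\beta t}\one_{\{a=1\}},
\]
and set both functions to zero on the absorbing states. Put $\Phi(\psi)=\langle\psi,\calT\psi-\psi\rangle=\Lambda^{-1}\E\,G_\psi(\psi)$.

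The function $J_{\psi_0}$ is supported on state $0$, to which $P$ assigns no mass. Thus $\calT\psi_0=0$ and $\Phi(\psi_0)<0$. For $\psi_1$, we have
\[
\|\psi_1\|^2=\frac1\kappa\int_0^T\sum_{i<k}e^{-(\Lambda+\beta)t}\frac{((\Lambda+\beta)t)^i}{i!}\dd t\ \longrightarrow\ \frac T\kappa\qquad(k\to\infty).
\]
Jensen's inequality in \eqref{eq:recover} gives $V(t,i)\ge\bar\mu z^ie^{-\beta t}$. Hence $\calT\psi_1\ge0$ and, for $i<k-1$,
\[
\calT\psi_1(t,i,1)=J_{\psi_1}(t,i+1)\ge\bar\mu\alpha\big(1-e^{-(\Lambda+\beta)(T-t)}\big)\psi_1(t,i,1).
\]
It follows that
\[
\liminf_{k\to\infty}\kappa\,\Phi(\psi_1)\ge\bar\mu\alpha\Big(T-\frac1{\Lambda+\beta}\Big)-T.
\]
Choose $\bar\mu$ with $\bar\mu\alpha>1$. For every large $T$, we then have $\Phi(\psi_1)>0$ for some finite $k$. Since $\Phi$ is continuous in the supremum norm, it vanishes at some convex combination $\phi$ of $\psi_0$ and $\psi_1$. The policy $\pi_\phi$ is $\kappa$-covered. It differs from $\pi^*$ in state $0$ at all times, so $\phi$ is not optimal on the data.

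\medskip\noindent
\textbf{(ii)} Take $h(\pm)=\pm1$ and $h=0$ elsewhere. Let $k=\lfloor\kappa\Lambda T\rfloor$, and choose $\bar\mu$ with $\bar\mu^k\ge1/2$. Let $P_0$ be the probability that a Poisson variable with mean $\Lambda T$ is at least $k$. An episode reaches $\{+,-\}$ with probability $p=\kappa^{-k}P_0$. For $N\ge1/(2p)$, compare the models with $\epsilon=0$ and $\epsilon=(2Np)^{-1/2}$.

Entropy relative to $\mu$ is nonpositive, and it vanishes for the policy $\pi\equiv1$. In both models, therefore, $0\le J^*\le1$ on the transient states, $|Q^*|\le1$, and $Q^*(\cdot,\cdot,1)\ge Q^*(\cdot,\cdot,0)$. This proves the coverage claim. In the first model $J^*(0,0)=0$. In the second, the policy $\pi\equiv1$ shows that $J^*(0,0)\ge g\triangleq\epsilon P_0/2$.

The likelihood ratio of one episode is $1+\epsilon h(X_T)$. The $\chi^2$-divergence for $N$ episodes is thus $(1+p\epsilon^2)^N-1\le e^{1/2}-1$, so the total variation distance is at most $1/2$. By Le Cam's two-point argument, every estimator errs by at least $g/2$ with probability at least $1/4$ in one of the models. Its mean squared error there is at least
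\[
\frac{g^2}{16}=\frac{\kappa^kP_0}{128N}\ge\frac{e^{(\kappa-1)\Lambda T}}{128N}\,\Prob(Y=k),
\]
where $Y$ is Poisson with mean $s=\kappa\Lambda T\ge1$. By Chebyshev's inequality, $Y$ has mass at least $3/4$ on a set of at most $5\sqrt s$ integers. Since $k$ is a mode of $Y$, we get $\Prob(Y=k)\ge3/(20\sqrt s)$, and the bound follows. \qed

\subsection{Proof of Theorem~\ref{thm:learning}}

Let $\E_n$ denote expectation given the first $n-1$ episodes, and let $\|\cdot\|_n$ be the corresponding norm for episode $n$. The choice of $\beta$ gives $1-\alpha^2=1/\Gamma$, and hence $1-\alpha\ge1/(2\Gamma)$. Set
\[
c_1\triangleq\frac\Lambda{4\Gamma},\qquad\sigma^2\triangleq32B^2\Lambda\Gamma e^{\beta T},\qquad\bar\varepsilon^2\triangleq Te^{\beta T}\varepsilon^2.
\]
The choice of $\eta$ gives
\begin{equation}\label{eq:eta}
\eta\sigma^2=c_1/8,\qquad\eta^2\sigma^2B^2Te^{\beta T}\le1/16.
\end{equation}
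Let $Q^\circ\in\calQ$ attain $\varepsilon$, so that $\|Q^\circ-Q^*\|_n\le\bar\varepsilon$. Put $\xi_n=Q^\circ-Q_n$.

\paragraph{First and second moments.}
By \eqref{eq:contraction}, $\|\calT Q_n-Q^\circ\|_n\le\alpha\|\xi_n\|_n+2\bar\varepsilon$. Hence
\begin{equation}\label{eq:first}
\begin{aligned}
\E_nG_n(\xi_n)&=\Lambda\|\xi_n\|_n^2+\Lambda\langle\xi_n,\calT Q_n-Q^\circ\rangle_n\\
&\ge\frac\Lambda{2\Gamma}\|\xi_n\|_n^2-2\Lambda\bar\varepsilon\|\xi_n\|_n\ \ge\ c_1\|\xi_n\|_n^2-4\Lambda\Gamma\bar\varepsilon^2.
\end{aligned}
\end{equation}
Since $|Q_n|\le B$, \eqref{eq:recover} gives $|J_{Q_n}|\le B$. The drift of $M^{Q_n}$ is therefore bounded by $4\Lambda B$, and its jumps are bounded by $3B$. We apply the Cauchy--Schwarz inequality to the drift part and the $L^2$ isometry to the compensated jump part. For every bounded $\xi$, this yields
\begin{equation}\label{eq:second}
\E_nG_n(\xi)^2\le\big(32\Lambda^2B^2T+18\Lambda B^2\big)e^{\beta T}\|\xi\|_n^2\le\sigma^2\|\xi\|_n^2.
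\end{equation}

\paragraph{Linear class.}
Write $Q^\circ=\theta_\circ^\top\phi$ and $y_n=\theta_\circ-\theta_n$, so that $g_n^\top y_n=\eta G_n(\xi_n)$. The projection is nonexpansive in the norm induced by $\Sigma_n$. Therefore
\[
y_{n+1}^\top\Sigma_ny_{n+1}\le y_n^\top\Sigma_{n-1}y_n+(g_n^\top y_n)^2-2g_n^\top y_n+g_n^\top\Sigma_n^{-1}g_n.
\]
Moreover, $g_n^\top\Sigma_n^{-1}g_n=1-\det\Sigma_{n-1}/\det\Sigma_n\le\log(\det\Sigma_n/\det\Sigma_{n-1})$. Summing over $n$ and using $|y_1|\le1$,
\[
\sum_{n=1}^N\big[2\eta G_n(\xi_n)-\eta^2G_n(\xi_n)^2\big]\le1+\log\det\Sigma_N.
\]
By \eqref{eq:second} and \eqref{eq:eta}, $\E|g_n|^2\le1$. The arithmetic--geometric mean inequality and Jensen's inequality then give $\E\log\det\Sigma_N\le\mathfrak d_N$. Taking expectations and using \eqref{eq:eta}--\eqref{eq:second}, together with $1\le2\mathfrak d_N$, we obtain
\begin{equation}\label{eq:sum}
\eta c_1\sum_{n=1}^N\E\|\xi_n\|_n^2\le3\mathfrak d_N+8\eta\Lambda\Gamma N\bar\varepsilon^2.
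\end{equation}

\paragraph{Finite class.}
The penalty coefficient in $z_n$ is $\zeta\triangleq\eta\Lambda/(16\Gamma)=\eta c_1/4=2\eta^2\sigma^2$. Fix $f\in\calQ$, and put $\xi=f-Q_n$ and $S=\int_0^Te^{\beta t}\xi^2\dd t$. Then $\E_nS=\|\xi\|_n^2$. Also $S\le4B^2Te^{\beta T}$, so \eqref{eq:eta} gives $\zeta S\le1/2$. Thus $z=z_n(f)=\eta G_n(\xi)-\zeta S$ satisfies
\[
\E_nz^2\le2\eta^2\sigma^2\|\xi\|_n^2+\zeta\|\xi\|_n^2=2\zeta\|\xi\|_n^2.
\]
Consequently,
\begin{equation}\label{eq:z}
\E_n[z+z^2/2]\le\eta\,\E_nG_n(\xi),\qquad\E_n[z-z^2/2]\ge\eta\,\E_nG_n(\xi)-\tfrac12\eta c_1\|\xi\|_n^2.
\end{equation}
Let $W_n=\sum_f\omega_n(f)$. By the definition of $Q_n$, we have $\sum_f\omega_n(f)G_n(f-Q_n)=0$. The first inequality in \eqref{eq:z} then gives $\E_nW_{n+1}\le W_n$, so $\E\log W_{N+1}\le0$.

On the other hand, $(1+z+z^2/2)(1-z+z^2/2)=1+z^4/4\ge1$. This implies $\log(1+z+z^2/2)\ge z-z^2/2$ for all real $z$. Therefore
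\[
\log W_{N+1}\ge\log\omega_{N+1}(Q^\circ)\ge-\mathfrak d_N+\sum_{n=1}^N\big[z_n(Q^\circ)-z_n(Q^\circ)^2/2\big].
\]
Taking expectations and using \eqref{eq:first} and the second inequality in \eqref{eq:z}, we obtain \eqref{eq:sum} again.

\paragraph{Conclusion.}
We have $1/(\eta c_1)=4096B^2\Gamma^3e^{\beta T}/\Lambda$, $\Lambda T\le\Gamma$, and $\|Q_n-Q^*\|_n^2\le2\|\xi_n\|_n^2+2\bar\varepsilon^2$. Hence \eqref{eq:sum} gives, for an absolute constant $C$,
\begin{equation}\label{eq:final}
\Lambda\sum_{n=1}^N\E\|Q_n-Q^*\|_n^2\le C\,\Gamma^3e^{\beta T}\big(B^2\mathfrak d_N+N\varepsilon^2\big).
\end{equation}
By \eqref{eq:contraction} and \eqref{eq:loss},
\[
|J_{Q_n}-J^*|_\nu^2+|J^*-J^{\pi_n}|_\nu^2\le3\Gamma\Lambda\|Q_n-Q^*\|_n^2.
\]
Since $e^{\beta T}=e\cdot e^{(\kappa-1)\Lambda T}$, the theorem follows. \qed

\subsection{Proof of Corollary~\ref{cor:regret}}

Put $L=2\Lambda L_0/\gamma$. By \eqref{eq:recover}, $\log\pi_n$ is $L$-Lipschitz in $t$, and $\pi^*\le e^{4\Lambda B/\gamma}\pi_n$. Proposition~\ref{prop:cover} shows that $\pi_n$ and $\pi^*$ are $\kappa$-covered. Thus \eqref{eq:final} holds with $\varepsilon=0$. It remains to bound the regret of episode $n$ by a constant times $\|Q_n-Q^*\|_n^2$.

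Condition on the past. Write $\pi=\pi_n$ and $Z=\Lambda(Q_n-Q^*)/\gamma$, and let $\tilde p_t$ be the law of the exploratory process of $\pi$ started from $\nu$. By \eqref{eq:ell} and Dynkin's formula, the regret of the episode equals
\[
\gamma\int_0^T\sum_x\tilde p_t(x)\int\pi\log\frac{\pi}{\pi^*}\dd\mu\dd t.
\]
Since $\pi^*\propto\pi e^{-Z}$ and $|Z|\le2\Lambda B/\gamma$,
\[
\int\pi\log\frac\pi{\pi^*}\dd\mu=\int Z\pi\dd\mu+\log\int e^{-Z}\pi\dd\mu\le\int(Z+e^{-Z}-1)\pi\dd\mu\le\frac{e^{2\Lambda B/\gamma}}2\int Z^2\pi\dd\mu.
\]
It therefore suffices to prove that, for $t>0$ and all Borel $S\subset\calA$,
\begin{equation}\label{eq:dominate}
\tilde p_t(y)\,\pi(S\mid t,y)\le e^{(\Lambda+L)t}\,\Prob(X_{t-}=y,\ a_t\in S).
\end{equation}

Let $F(\mathrm ds,y)$ be the expected number of entrances of $X$ into $y$ during $\mathrm ds$, counting the start as an entrance at time $0$. Put $f_t(y)=\int_{[0,t)}e^{(\Lambda+L)s}F(\mathrm ds,y)$. After an entrance into $y$ at time $s<t$, the probability of no further jump before $t$ together with $a_t\in S$ is at least $e^{-(\Lambda+L)(t-s)}\pi(S\mid t,y)$. Indeed, the jump rate is at most $\Lambda$, and the last action is drawn at a time in $[s,t)$. These events are disjoint for different entrances. Hence
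\begin{equation}\label{eq:entrance}
\Prob(X_{t-}=y,\ a_t\in S)\ge e^{-(\Lambda+L)t}f_t(y)\,\pi(S\mid t,y).
\end{equation}
For $s>0$, the measure $F(\mathrm ds,y)$ has density $\E[\lambda(y\mid s,X_{s-},a_s)\one_{\{X_{s-}\ne y\}}]$. Inserting \eqref{eq:entrance} gives
\[
f_t(y)\ge\nu(y)+\int_0^t\sum_{x\ne y}f_s(x)\lambda^\pi(y\mid s,x)\dd s.
\]
By the forward equation, $\tilde p$ satisfies the reverse inequality. It follows that
\[
\sum_y\big(\tilde p_t(y)-f_t(y)\big)^+\le\Lambda\int_0^t\sum_x\big(\tilde p_s(x)-f_s(x)\big)^+\dd s.
\]
Gronwall's lemma gives $\tilde p_t\le f_t$. Together with \eqref{eq:entrance}, this proves \eqref{eq:dominate}. \qed

\end{document}
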